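# Stable Handovers in Sequential Policy Gradient for Zero-Sum Linear Quadratic Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential algorithms for linear quadratic games, a leader takes a gradient step and a follower then re-optimizes. The follower needs a stabilizing gain to start from, yet the leader's step can destabilize the gain it has in place. We determine how large a step avoids this. For games with $n$ states and leader input weight $R_2$, natural gradient ascent from the usual initialization keeps every such handover stable if the stepsize satisfies $\eta\|R_2\|<1/(2n+1)^2$. It fails to do so in some game whenever $\eta\|R_2\|>1/(2n)^2$. No stability margin or condition number enters. We then remove the inner loop: a single follower step per round preserves stability and gives convergence to the Nash equilibrium, again with a stepsize depending only on $n$ and $\|R_2\|$.

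## 1 Introduction

In a zero-sum linear quadratic (LQ) game, two players drive one linear system, one to minimize and the other to maximize a quadratic cost. These games underlie $\mathcal H_\infty$ control and are classically solved through a generalized algebraic Riccati equation (GARE) [BB08]. Following the analysis of policy gradient for the linear quadratic regulator (LQR) [FGKM18, BMFM19], they have also become a test case for multi-agent learning.

Zhang, Yang and Başar [ZYB19] proved convergence of projected nested methods for LQ games. Bu, Ratliff and Mesbahi [BRM19] proposed projection-free versions. In their scheme the maximizing leader moves from $L_j$ to $L_{j+1}$, and the follower replaces its gain $K_j$ by the best response $K_{j+1}$. Their analysis addresses the stability of the pairs $(K_j,L_j)$.

Between the two moves, however, the system runs under $(K_j,L_{j+1})$. We call this the *handover pair*. The follower computes its response by policy gradient, which requires a stabilizing starting gain. If the handover pair is unstable, the follower has no gradient to follow and must solve a new stabilization problem. With the stepsizes of [BRM19], this happens already in a scalar game (§3.3). We therefore ask: *how far can the leader move without destabilizing the follower?*

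A perturbation argument bounds the step in terms of the current stability margin, which can be arbitrarily small. The existing results do not give a uniform answer either.

- Zhang, Hu and Başar [ZHB20] show that adversarial training can lose stability. Their remedy is a double loop led by the minimizer, started from a controller that is already robustly stabilizing.
- Thömmes et al. [TGH+26] prove that natural gradient and quasi-Newton flows do not lose stability at a finite gain. This concerns the limit of vanishing stepsizes.
- Lee [Lee26] proves convergence of a single-loop method with a slowly updated value matrix. Its stepsize bounds depend on the system, and its gains need not be stabilizing.

**Contributions.** We show that the answer depends only on the number of states and on the scale of the leader's own input weight. For the usual initialization $L_0=0$, our results are as follows.

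1. The largest constant natural gradient stepsize $\eta_n/\|R_2\|$ that keeps all handovers stable in all games with $n$ states satisfies
$$\frac1{(2n+1)^2}\le\eta_n\le\frac1{(2n)^2}$$
(Theorems 5.3 and 5.5). The order and the leading constant are thus both sharp.
2. A damped quasi-Newton leader has stable handovers and keeps a quadratic terminal rate (Theorem 6.1).
3. The best-response oracle is unnecessary. If the follower takes only $k$ quasi-Newton steps per round, a leader stepsize of order $n^{-2-2^{-k}}/\|R_2\|$ preserves stability and convergence (Theorem 7.4). One step allows the order $n^{-5/2}$, and about $\log_2\log_2 n$ steps allow the optimal order $n^{-2}$.

The proofs rest on a frequency-domain inequality that the leader's update preserves. It lets us compare the follower's gain, in every round, with the unknown equilibrium gain. Comparing $\mathcal H_2$ and $\mathcal H_\infty$ controllers in terms of the system order is an idea of Zhou [Zho92]. The Hankel singular value estimate that we use is classical [Enn84, Glo84, BD87].

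## 2 Notation and Background

We write $|v|_M^2=v^*Mv$, even when the symmetric matrix $M$ is indefinite. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the operator, Frobenius and trace norms. For sequences, $\|\cdot\|$ is the $\ell_2$ norm. A matrix is Schur if its spectral radius $\rho$ is less than one.

Let $\phi(z)=\sum_{t\in\mathbb Z}\phi_tz^{-t}$ be a rational matrix function without poles on the unit circle. Its pointwise adjoint is $\phi^*$. It acts on $\ell_2$ by convolution, with norm $\|\phi\|_\infty=\max_{|z|=1}\|\phi(z)\|$. It is *causal* if $\phi_t=0$ for $t<0$, and its *strictly causal part* is $\sum_{t\ge1}\phi_tz^{-t}$.

Let $h(\phi)$ be the sum of the $n$ largest singular values of the Hankel operator $(\phi_{s+t+1})_{s,t\ge0}$. This is a seminorm that depends only on the strictly causal part.

**Lemma 2.1.**

- (a) $h(\phi)\le n\|\phi\|_\infty$.
- (b) If $\psi$ is causal, then $h(\psi^*\phi)\le\|\psi\|_\infty h(\phi)$.
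- (c) If $\phi=\hat C(zI-\hat A)^{-1}\hat B$ with $\hat A\in\mathbb R^{n\times n}$ Schur, then $\|\phi\|_\infty\le2h(\phi)$.

*Proof.* Let $P_-$ and $P_+$ project onto negative and nonnegative times. The Hankel operator is $P_+\phi P_-$, which gives (a). Since $P_+\psi^*P_-=0$, we have $P_+\psi^*\phi P_-=(P_+\psi^*P_+)(P_+\phi P_-)$, which gives (b).

In (c) the Hankel operator has rank at most $n$, so $h(\phi)$ is its trace norm. Fix unit vectors $a,b$. The numbers $a^*\phi_tb$ with $t$ odd come from its block diagonal, and those with $t$ even from the adjacent block diagonal. Each family has absolute sum at most the trace norm. ∎

We also use the frequency-domain criterion for Riccati equations with indefinite weights.

**Theorem 2.2** ([Mol75, IOW99]). *Let $(\hat A,\hat B)$ be stabilizable, and let $\hat Q,\hat R$ be symmetric. Suppose that $|x|^2_{\hat Q}+|u|^2_{\hat R}>0$ for all nonzero complex $(x,u)$ satisfying $zx=\hat Ax-\hat Bu$ with $|z|=1$. Then the associated discrete algebraic Riccati equation has a stabilizing solution $X$ with $\hat R+\hat B^\top X\hat B\succ0$.*

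## 3 LQ Dynamic Games and the Handover Problem

### 3.1 The Game and a Basic Identity

The state $x\in\mathbb R^n$ and the stage cost are given by
$$x^+=Ax-B_1u-B_2w,\qquad c(x,u,w)=|x|_Q^2+|u|_{R_1}^2-|w|_{R_2}^2,$$
where $Q\succeq0$ and $R_1,R_2\succ0$. The follower plays $u=Kx$ and minimizes. The leader plays $w=Lx$ and maximizes. Put $B=[B_1,B_2]$ and
$$A_{K,L}=A-B_1K-B_2L,\qquad\mathcal S=\{(K,L):\rho(A_{K,L})<1\}.$$
For $(K,L)\in\mathcal S$, the total cost from the state $\xi$ is $|\xi|_X^2$, where $X=X_{K,L}$ solves
$$X=Q+K^\top R_1K-L^\top R_2L+A_{K,L}^\top XA_{K,L}.$$
The natural gradients are $2U$ and $2V$, with
$$U=R_1K-B_1^\top XA_{K,L},\qquad V=-R_2L-B_2^\top XA_{K,L}.$$
We also set
$$E=R_1+B_1^\top XB_1,\quad F=B_1^\top XB_2,\quad D=R_2-B_2^\top XB_2,\quad H=\begin{pmatrix}E&F\\F^\top&-D\end{pmatrix},$$
and $O=D+F^\top E^{-1}F$ when $E\succ0$. Subscripts and primes on these matrices indicate the pair at which they are evaluated. Substitution gives
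$$X=Q+A^\top XA_{K,L}+K^\top U+L^\top V,\qquad H\binom KL=B^\top XA+\binom UV.\tag{1}$$

For any complex $(x,u,w)$, write $\tilde u=u-Kx$ and $\tilde w=w-Lx$. Expanding $x^+=A_{K,L}x-B_1\tilde u-B_2\tilde w$ gives the pointwise form of the comparison lemmas in [ZYB19, BRM19]:
$$c+|x^+|_X^2-|x|_X^2=|\tilde u|_E^2+2\operatorname{Re}\tilde u^*F\tilde w-|\tilde w|_D^2+2\operatorname{Re}(\tilde u^*Ux+\tilde w^*Vx).\tag{2}$$

We call $K$ the *best response* to $L$ if $(K,L)\in\mathcal S$, $U=0$ and $E\succ0$. Summing (2) along trajectories then shows that $X_{K,L}\preceq X_{K',L}$ whenever $(K',L)\in\mathcal S$, with equality only for $K'=K$.

### 3.2 The Standing Assumption and its Consequences

**Assumption 1.** There is a pair $(K_*,L_*)\in\mathcal S$ with $U_*=0$, $V_*=0$, $X_*\succeq0$ and $D_*\succ0$.

This is the standard solvability condition of $\mathcal H_\infty$ state feedback, and it holds throughout the paper. It costs little generality for our initialization. The inequality $D_*\succeq0$ is necessary at a Nash equilibrium. Moreover, value matrices that increase from the LQR value can only have a positive semidefinite limit.

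Write $A_*=A_{K_*,L_*}$. When $u=K_*x$, identity (2) at the equilibrium reads
$$c+|x^+|_{X_*}^2-|x|_{X_*}^2=-|w-L_*x|_{D_*}^2.\tag{3}$$
In particular, $X_{K_*,L}\preceq X_*$ whenever $(K_*,L)\in\mathcal S$.

**Lemma 3.1.** *We have $(K_*,0)\in\mathcal S$. The gain $L_0=0$ has a best response $K_0$, the LQR gain, and $X_0\succeq0$.*

*Proof.* Suppose that $A_{K_*,0}x=\lambda x$ with $|\lambda|\ge1$. With $w=0$, the left side of (3) is nonnegative, so $L_*x=0$. Then $A_*x=\lambda x$, and so $x=0$.

To apply Theorem 2.2, suppose that $zx=Ax-B_1u$ with $|z|=1$ and $c(x,u,0)=0$. Then $u=0$, $Qx=0$ and $Ax=zx$. By (1), $X_*=Q+A_*^\top X_*A$. Hence $X_*x=zA_*^\top X_*x$, which forces $X_*x=0$. Since $H_*$ is invertible, (1) gives $K_*x=0$ and $L_*x=0$. Thus $A_*x=zx$ and $x=0$.

Finally, $X_0\succeq0$ because $c(x,u,0)\ge0$. ∎

**Lemma 3.2.** *Let $(K_j,L_j)\in\mathcal S$ satisfy $U_j\to0$, $V_j\to0$ and $X_j\to X_\infty\preceq X_*$, with $E_\infty\succ0$. Then $(K_j,L_j)\to(K_*,L_*)$, and*
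$$\|X_*-X_j\|=\mathcal O(\|U_j\|^2+\|V_j\|^2).$$

*Proof.* Since $E_\infty\succ0$ and $D_\infty\succeq D_*\succ0$, the matrix $H_\infty$ is invertible. By (1) the gains converge. The limiting closed-loop matrix has $\rho(A_\infty)\le1$.

Put $\Theta=B_1R_1^{-1}B_1^\top-B_2R_2^{-1}B_2^\top$. The vanishing of the gradients gives $A=(I+\Theta X_\infty)A_\infty=(I+\Theta X_*)A_*$. By (1),
$$X_*-X_\infty=A_*^\top X_*A-A^\top X_\infty A_\infty=A_*^\top(X_*-X_\infty)A_\infty.$$
As $\rho(A_*)\rho(A_\infty)<1$, we get $X_\infty=X_*$, and (1) identifies the limiting gains.

Taking the stationary value of (2) over $(u,w)$ shows that the GARE residual satisfies
$$Q+A^\top XA-X-A^\top XBH^{-1}B^\top XA=-\binom UV^{\!\top}H^{-1}\binom UV.$$
As a function of $X$, the left side vanishes at $X_*$. Its derivative there is the invertible map $\Delta\mapsto A_*^\top\Delta A_*-\Delta$. The error bound follows. ∎

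### 3.3 An Unstable Handover

Take $A=5/4$, $B_1=B_2=R_1=1$, $R_2=2$ and $Q=0$. Assumption 1 holds with $X_*=9/8$. At $L_0=0$ we have
$$X_0=\tfrac9{16},\qquad K_0=\tfrac9{20},\qquad V_0=-\tfrac9{20},\qquad O_0=\tfrac{41}{25}.$$
The natural gradient and quasi-Newton steps of [BRM19] both give $L_1=O_0^{-1}V_0=-45/164$. Hence $A_{K_0,L_1}=881/820>1$.

## 4 A Frequency-Domain Invariant for the Leader

Call a complex triple $(x,u,w)$ *harmonic* if $x^+=zx$ for some $|z|=1$. On such triples the left side of (2) equals $c$, whichever pair $(K,L)$ is used. This allows information from different rounds to be combined.

Fix $(K,L)\in\mathcal S$. The harmonic triples at frequency $z$ are parametrized by $(\tilde u,\tilde w)$ through
$$x=G_1\tilde u+G_2\tilde w,\qquad G_i=-(zI-A_{K,L})^{-1}B_i.$$
Put $N_i=UG_i$ and $M_i=VG_i$. By (2), $c$ is the Hermitian form in $(\tilde u,\tilde w)$ with matrix
$$\Phi=\begin{pmatrix}E+N_1+N_1^*&F+N_2+M_1^*\\F^\top+N_2^*+M_1&-D+M_2+M_2^*\end{pmatrix}.\tag{4}$$

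**Definition 4.1.** Let $\Gamma\succ0$. A gain $L$ is *$\Gamma$-certified* if $(K_*,L)\in\mathcal S$ and
$$c(x,u,w)+|w-Lx|_\Gamma^2\ge0\quad\text{for all harmonic triples.}\tag{5}$$

By Lemma 3.1, the gain $L_0=0$ is $\Gamma$-certified for every $\Gamma\succeq R_2$. The notion is used only in the analysis; no algorithm needs to know $K_*$.

**Lemma 4.2 (Propagation Lemma).** *Let $(K,L)\in\mathcal S$ with $L$ being $\Gamma$-certified. Suppose that, for a symmetric matrix $\Lambda$,*
$$c\ge2\operatorname{Re}\tilde w^*Vx-|\tilde w|_\Lambda^2\quad\text{for all harmonic triples.}\tag{6}$$
*Let $0<\alpha\le1$, and let $\Gamma'\succ0$ satisfy $\Gamma'\succeq(1-\alpha)\Gamma+\alpha\Lambda$. Then $L'=L+\alpha\Gamma'^{-1}V$ is $\Gamma'$-certified.*

*Proof.* For $t\in[0,1]$, put $\Gamma(t)=(1-t)\Gamma+t\Gamma'$ and $L(t)=L+t\alpha\Gamma(t)^{-1}V$. Averaging (5) and (6) with weights $1-t\alpha$ and $t\alpha$ gives
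$$c\ge2t\alpha\operatorname{Re}\tilde w^*Vx-|\tilde w|^2_{\Gamma(t)}\ge-|w-L(t)x|^2_{\Gamma(t)}.$$
At $t=1$ this is (5) for $L'$.

Now suppose that $A_{K_*,L(t)}x=zx$ with $|z|=1$. The triple $(x,K_*x,L(t)x)$ is harmonic, so the display gives $c\ge0$. By (3), $L(t)x=L_*x$. Hence $A_*x=zx$ and $x=0$. No eigenvalue meets the unit circle along the path, so $(K_*,L')\in\mathcal S$. ∎

A certificate bounds $\Phi$ from below, while the equilibrium gain bounds it from above along one causal direction. Indeed, let $L$ be $\Gamma$-certified. The harmonic triples with $u=K_*x$ are those with $\tilde u=q\tilde w$, where
$$q=-(K_*-K)(zI-A_{K_*,L})^{-1}B_2.$$
The function $q$ is strictly causal because $(K_*,L)\in\mathcal S$. On these triples $c\le0$ by (3). Therefore
$$\Psi:=\Phi+\begin{pmatrix}0&0\\0&\Gamma\end{pmatrix}\succeq0,\qquad\binom qI^{\!*}\Psi\binom qI\preceq\Gamma.\tag{7}$$

## 5 Algorithm: Natural Gradient Leader

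### 5.1 Algorithm

> **Algorithm 1.** Set $L_0=0$. For $j=0,1,\dots$:
> 1. Let $K_j$ be the best response to $L_j$.
> 2. Set $L_{j+1}=L_j+2\eta_jV_j$.

This is the natural gradient scheme of [BRM19]; only the stepsizes will differ.

### 5.2 Stability and Convergence Analysis

We first check that the iteration can be continued.

**Lemma 5.1.** *Let $L$ be $\Gamma$-certified, with best response $K$. Let $0<\alpha\le1$, and let $\Gamma'\succ0$ satisfy $\Gamma'\succeq(1-\alpha)\Gamma+\alpha O$. Then $L'=L+\alpha\Gamma'^{-1}V$ is $\Gamma'$-certified and has a best response $K'$. Moreover,*
$$X+\alpha V^\top\Gamma'^{-1}V\preceq X_{K',L'}\preceq X_*.$$

*Proof.* Since $U=0$, the right side of (2) is
$$|\tilde u+E^{-1}F\tilde w|_E^2-|\tilde w|_O^2+2\operatorname{Re}\tilde w^*Vx.$$
Thus (6) holds with $\Lambda=O$, and Lemma 4.2 certifies $L'$. In particular, $(A-B_2L',B_1)$ is stabilizable.

If $w=L'x$, then $\tilde w=\alpha\Gamma'^{-1}Vx$. Using $\alpha O\preceq\Gamma'$, we obtain
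$$c+|x^+|_X^2-|x|_X^2\ge|\tilde u+E^{-1}F\tilde w|_E^2+\alpha|Vx|^2_{\Gamma'^{-1}}.$$
The right side vanishes only if $\tilde w=0$ and $\tilde u=0$. For a harmonic triple this forces $x=0$ and $u=0$. Theorem 2.2 therefore provides $K'$.

Summing the display along the trajectories of $(K',L')$ gives the lower bound. The upper bound follows from $X_{K',L'}\preceq X_{K_*,L'}\preceq X_*$. ∎

The next lemma is the main step.

**Lemma 5.2 (Handover Lemma).** *Let $L$ be $\Gamma$-certified, with best response $K$. Then:*

- (a) $O\preceq\Gamma$.
- (b) $M_2+M_2^*\preceq(2n+1)^2\Gamma$ on the unit circle.
- (c) $(K,L+PV)\in\mathcal S$ for every $P\succ0$ with $(2n+1)^2\Gamma\prec2P^{-1}$.

*Proof.* For (a) and (b), change input coordinates so that $E=I$ and $\Gamma=I$. Put $r=F+M_1^*$. Since $N_1=0$ and $N_2=0$, the form $\Psi$ equals
$$|\tilde u+r\tilde w|^2+\tilde w^*\sigma\tilde w,$$
where
$$\sigma=I-O+M_2+M_2^*-M_1F-F^\top M_1^*-M_1M_1^*.\tag{8}$$
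The first inequality in (7) gives $\sigma\succeq0$. The functions $M_1$ and $M_2$ have mean zero on the circle, so averaging (8) proves (a).

The second inequality in (7) reads $(q+r)^*(q+r)+\sigma\preceq I$. Hence
$$\sigma\preceq I,\qquad\|q+r\|_\infty\le1.$$
The function $(q+r)^*=q^*+F^\top+M_1$ has constant term $F^\top$ and strictly causal part $M_1$. It follows that $\|F\|\le1$. By Lemma 2.1, also $\|M_1\|_\infty\le2h(M_1)\le2n$. Now (8) yields
$$M_2+M_2^*\preceq O+M_1F+F^\top M_1^*+M_1M_1^*\preceq(1+4n+4n^2)I,$$
which is (b).

For (c), suppose that $A_{K,L+tPV}x=zx$ with $x\ne0$, $|z|=1$ and $0<t\le1$. The corresponding harmonic triple has $\tilde u=0$ and $\tilde w=tPVx$. Since $x=G_2\tilde w$, we have $\tilde w\ne0$ and $Vx=M_2\tilde w$. Then
$$2\tilde w^*P^{-1}\tilde w=t\,\tilde w^*(M_2+M_2^*)\tilde w\le(2n+1)^2|\tilde w|_\Gamma^2,$$
contrary to the choice of $P$. Continuity of the eigenvalues in $t$ completes the proof. ∎

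**Theorem 5.3.** *Run Algorithm 1 with stepsizes $0<\eta\le\eta_j\le1/(2\|R_2\|)$. Then all best responses exist, and $(K_j,L_{j+1})\in\mathcal S$ in every round for which*
$$\eta_j\|R_2\|<\frac1{(2n+1)^2}.$$
*The iterates converge to $(K_*,L_*)$ at an asymptotically linear rate, and*
$$\sum_{j\ge0}\|V_j\|_F^2\le\frac{\operatorname{Tr}X_*}{2\eta}.$$

**Remark 5.4.** A leader who can test stability may start each round at $1/(2\|R_2\|)$ and halve the step until the handover is stable. At most $2\log_2(2n+1)$ halvings are ever needed.

The proof also covers any $L_0$ that has a best response and satisfies $(K_*,L_0)\in\mathcal S$. Such a gain is $\gamma I$-certified for large $\gamma$, because $\Phi_{11}=E\succ0$. That $\gamma$ then replaces $\|R_2\|$, and $X_*-X_0$ replaces $X_*$ in the last bound.

*Proof of Theorem 5.3.* Put $\Gamma=\|R_2\|I$ and $\alpha_j=2\eta_j\|R_2\|\le1$. Suppose that $L_j$ is $\Gamma$-certified and has a best response, as is true for $j=0$. Lemma 5.2(a) allows us to take $\Gamma'=\Gamma$ in Lemma 5.1. So the same holds for $L_{j+1}$, and
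$$X_j+2\eta_jV_j^\top V_j\preceq X_{j+1}\preceq X_*.$$
Lemma 5.2(c) with $P=2\eta_jI$ gives the stability claim.

Taking traces and summing gives the stated bound, and Lemma 3.2 gives convergence. Its error bound shows that $\operatorname{Tr}(X_*-X_j)=\mathcal O(\operatorname{Tr}(X_{j+1}-X_j))$. Hence $X_*-X_j$ and $V_j$ decay geometrically. By (1), so do the errors in the gains. ∎

### 5.3 Sharpness of the Stepsize

It is classical that Lemma 2.1(c) is nearly attained by systems with widely separated time constants. We build such a system into a game.

**Theorem 5.5.** *For every $n\ge1$ and every $\eta>1/(2n)^2$, there is a game with $n$ states, scalar inputs and $R_1=R_2=1$ that satisfies Assumption 1 and has*
$$\rho(A_{K_0,L_1})>1\quad\text{for }L_1=2\eta V_0.$$
*One may require $Q\succ0$.*

*Proof.* Choose $\beta\in(0,1)$ with $4\eta\beta^2n^2>1$. For small $\delta>0$ and $1\le i\le n$, put
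$$a_i=1+\delta^i,\qquad b_i=\sqrt{a_i^2-1},\qquad s_i=(-1)^i.$$
Let $A=\operatorname{diag}(a_i)$, $B_1=(b_i)$, $B_2=\beta(s_ib_i)$ and $Q=0$.

For $\ell=1,2$, let $W_\ell$ solve $AW_\ell A=W_\ell+B_\ell B_\ell^\top$. Then $(W_1)_{ij}=b_ib_j/(a_ia_j-1)$. As $\delta\to0$, we have $W_1\to I$ and $W_2\to\beta^2I$. So $W=W_1-W_2\succ0$ for small $\delta$. Define
$$X_*=W^{-1},\quad A_*=WA^{-1}W^{-1},\quad K_*=B_1^\top X_*A_*,\quad L_*=-B_2^\top X_*A_*.$$
From $AWA=W+B_1B_1^\top-B_2B_2^\top$ we get $A_{K_*,L_*}=A_*$, which is Schur. The expressions for $U$ and $V$ vanish at $X_*$, and $X_*=A^\top X_*A_*$. As in (1), this is the Lyapunov equation of the pair. Since $D_*\to1$, Assumption 1 holds for small $\delta$.

The same calculation without $B_2$ gives $X_0=W_1^{-1}$ and $A_0:=A_{K_0,0}=W_1A^{-1}W_1^{-1}$. At this pair,
$$M_2(1)=B_2^\top X_0A_0(I-A_0)^{-1}B_2=B_2^\top(A-I)^{-1}W_1^{-1}B_2=\beta^2s^\top\Omega_\delta^{-1}s,$$
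where
$$(\Omega_\delta)_{ij}=\frac{a_j-1}{a_ia_j-1}=\frac{\delta^j}{\delta^i+\delta^j+\delta^{i+j}}.$$
The limit $\Omega_0$ is lower triangular, with $1/2$ on the diagonal and $1$ below it. The vector $y_i=2(2i-1)s_i$ satisfies $\sum_{j<i}y_j=-2(i-1)s_i$, so $\Omega_0y=s$. Therefore
$$M_2(1)\to\beta^2\sum_{i=1}^n2(2i-1)=2\beta^2n^2.$$
For small $\delta$, it follows that
$$\det(I-A_{K_0,L_1})=\det(I-A_0)\,\bigl(1-2\eta M_2(1)\bigr)<0.$$
Thus the handover matrix has a real eigenvalue greater than one.

Finally, stabilizing Riccati solutions persist under small changes of $Q$, by the implicit function theorem. The conditions $X_*\succ0$ and $D_*\succ0$ and the determinant inequality are strict. So $Q$ may be replaced by a small positive multiple of $I$. ∎

## 6 Algorithm: Damped quasi-Newton Leader

The quasi-Newton step of [BRM19] is $L+O^{-1}V$; see [LFAR08] for a continuous-time relative. Lemma 5.1 suggests damping it by averaging the matrices $O_j$.

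> **Algorithm 2.** Set $L_0=0$, $\Gamma_0=R_2$ and $\bar\alpha=2/((2n+1)^2+2)$. For $j=0,1,\dots$:
> 1. Let $K_j$ be the best response to $L_j$.
> 2. Set $\alpha_j=1$ if $(K_j,L_j+O_j^{-1}V_j)\in\mathcal S$, and $\alpha_j=\bar\alpha$ otherwise.
> 3. Set $\Gamma_{j+1}=(1-\alpha_j)\Gamma_j+\alpha_jO_j$ and $L_{j+1}=L_j+\alpha_j\Gamma_{j+1}^{-1}V_j$.

**Theorem 6.1.** *All handovers of Algorithm 2 are stable, and its iterates converge to $(K_*,L_*)$. For all large $j$, we have $\alpha_j=1$ and $\|X_*-X_{j+1}\|=\mathcal O(\|X_*-X_j\|^2)$.*

*Proof.* By induction with Lemmas 5.1 and 5.2(a), the gain $L_j$ is $\Gamma_j$-certified, $X_j\preceq X_*$, and
$$0\prec D_*\preceq O_j\preceq\Gamma_j\preceq R_2.$$
A full step is stable by construction. A damped step has $P=\bar\alpha\Gamma_{j+1}^{-1}$, so
$$2P^{-1}\succ\frac{2(1-\bar\alpha)}{\bar\alpha}\Gamma_j=(2n+1)^2\Gamma_j.$$
It is therefore stable by Lemma 5.2(c).

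Since $X_{j+1}\succeq X_j+\bar\alpha V_j^\top R_2^{-1}V_j$, Lemma 3.2 gives convergence. The trial pairs in step 2 also tend to $(K_*,L_*)$. As $\mathcal S$ is open, they are eventually accepted.

The rate follows as in [BRM19]. By (1), a full step makes $L_{j+1}$ the second block of $H_j^{-1}B^\top X_jA$. Hence $\|L_{j+1}-L_*\|=\mathcal O(\|X_*-X_j\|)$. At the equilibrium, the right side of (2) is at least $-|w-L_*x|^2_{O_*}$. Summing along the trajectories of $(K_{j+1},L_{j+1})$ gives $\|X_*-X_{j+1}\|=\mathcal O(\|L_{j+1}-L_*\|^2)$. ∎

If no stability test is available, taking $\alpha_j=\bar\alpha$ throughout still gives stable handovers and convergence, by the same proof.

## 7 Algorithm: Finitely Many Follower Steps

### 7.1 Algorithm

We now replace the best response by a fixed number $k\ge1$ of the quasi-Newton (policy iteration) steps of [Hew71].

> **Algorithm 3.** Set $L_0=0$, and let $K_0$ be the LQR gain. For $j=0,1,\dots$:
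> 1. Set $L_{j+1}=L_j+2\eta V_j$.
> 2. Starting from $K=K_j$, repeat $K\leftarrow K-E^{-1}U$ exactly $k$ times, with $E$ and $U$ evaluated at $(K,L_{j+1})$. Call the result $K_{j+1}$.

For $k=1$ the players simply alternate single steps.

### 7.2 Stability and Convergence Analysis

Scaling the cost by a positive constant, and $\eta$ by its inverse, leaves the iterates unchanged. We therefore assume $\|R_2\|=1/2$ in the analysis, and put
$$\alpha=2\eta,\qquad\theta=\alpha n^2.$$
For a pair in $\mathcal S$ with $E\succ0$, define maps from $\mathbb R^n$ to $\ell_2$ by
$$\mathcal U\xi=(E^{-1/2}UA_{K,L}^t\xi)_{t\ge0},\qquad\mathcal V\xi=(VA_{K,L}^t\xi)_{t\ge0}.$$
We measure the follower's error by
$$\varepsilon=h\bigl(E^{-1/2}[\,N_1E^{-1/2},\ N_2/n\,]\bigr).$$
The quantities $\varepsilon$ and $\|\mathcal U\xi\|$ do not depend on the coordinates used for $u$. We may thus take $E=I$ at any one pair.

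Call $(K,L)\in\mathcal S$ *centered* if $L$ is $I$-certified, $X\succeq0$ and $\varepsilon\le1/(200n)$. The following three lemmas are proved in the Appendix. The first extends the Handover Lemma to centered pairs.

**Lemma 7.1.** *At a centered pair, (6) holds with $\Lambda=I$. In coordinates where $E=I$,*
$$h(M_1)\le2n,\quad h(M_2)\le18n^2,\quad\|\Phi_{12}\|_\infty\le7n,\quad\|\Phi_{22}\|_\infty\le26n^2.$$

**Lemma 7.2 (Leader's step).** *Let $(K,L)$ be centered, let $\theta\le1/72$, and put $L'=L+\alpha V$. Then $(K,L')\in\mathcal S$ and $L'$ is $I$-certified. At the new pair,*
$$X'\succeq X+\tfrac49\alpha\,\mathcal V^*\mathcal V,\qquad\|\mathcal U'\xi\|\le\|\mathcal U\xi\|+30\alpha n\|\mathcal V\xi\|,\qquad\varepsilon'\le3\varepsilon+1800\theta.$$

**Lemma 7.3 (Follower's step).** *Let $(K,L)\in\mathcal S$ have $E\succ0$ and $\varepsilon\le1/10$, and put $K'=K-E^{-1}U$. Then $(K',L)\in\mathcal S$ and $E'\succ0$. At the new pair,*
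$$X'\succeq X-\tfrac{25}{16}\mathcal U^*\mathcal U,\qquad\|\mathcal U'\xi\|\le\tfrac13\|\mathcal U\xi\|,\qquad\varepsilon'\le5\varepsilon^2.$$

**Theorem 7.4.** *Suppose that*
$$0<\eta\|R_2\|\le10^{-6}\,n^{-2-2^{-k}}.$$
*Then every pair of gains produced by Algorithm 3, including all intermediate pairs, lies in $\mathcal S$. The iterates converge to $(K_*,L_*)$ at an asymptotically linear rate, and*
$$\sum_{j\ge0}\|V_j\|_F^2\le\frac{3\operatorname{Tr}X_*}{2\eta}.$$

**Remark 7.5.** If $2^k\ge\log_2n$, then $n^{2^{-k}}\le2$. The allowed stepsize then has order $n^{-2}$, which is optimal by Theorem 5.5. We have not optimized the numerical constant.

When $Q\succ0$, the exact LQR gain is not needed. The induction below can start from any $K_0$ sufficiently close to it. Finitely many steps of [Hew71] reach such a gain from any gain stabilizing $(A,B_1)$.

*Proof of Theorem 7.4.* The value matrices need no longer increase, so we use
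$$Z_j=X_j-9\,\mathcal U_j^*\mathcal U_j.$$
We show by induction that $(K_j,L_j)$ is centered and $Z_j\succeq0$. Both hold for $j=0$. Put $\nu=n^{-2^{-k}}$, so that $1/n\le\nu\le1$ and $\theta\le4\cdot10^{-6}\nu$.

Let primes refer to $(K_j,L_{j+1})$. By Lemma 7.2, this pair is stabilizing, $L_{j+1}$ is $I$-certified, and
$$5\varepsilon'\le\frac{15}{200n}+9000\theta\le\frac\nu8.$$
Lemma 7.3 therefore applies to each of the $k$ follower steps. All the resulting pairs are stabilizing, and
$$5\varepsilon_{j+1}\le(\nu/8)^{2^k}\le\frac1{64n}.$$
The same lemma gives
$$X_{j+1}\succeq X'-\tfrac{25}{16}\cdot\tfrac98\,\mathcal U'^*\mathcal U',\qquad9\,\mathcal U_{j+1}^*\mathcal U_{j+1}\preceq\mathcal U'^*\mathcal U'.$$
Hence $Z_{j+1}\succeq X'-3\,\mathcal U'^*\mathcal U'$. Squaring the estimate in Lemma 7.2 gives
$$\mathcal U'^*\mathcal U'\preceq2\,\mathcal U_j^*\mathcal U_j+1800\alpha\theta\,\mathcal V_j^*\mathcal V_j.$$
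Since $\frac49-5400\theta\ge\frac13$, we conclude that
$$Z_{j+1}\succeq Z_j+3\,\mathcal U_j^*\mathcal U_j+\tfrac\alpha3\,\mathcal V_j^*\mathcal V_j.\tag{9}$$
In particular, $X_{j+1}\succeq Z_{j+1}\succeq0$. This closes the induction.

To bound $Z_j$ from above, sum (2) along an $\ell_2$ trajectory starting at $\xi$. With $\tilde v=(\tilde u,\tilde w)$ extended by zero to negative times, the total cost is
$$J=|\xi|_X^2+2\langle E^{1/2}\tilde u,\mathcal U\xi\rangle+2\langle\tilde w,\mathcal V\xi\rangle+\langle\tilde v,\Phi\tilde v\rangle.\tag{10}$$
At a centered pair, Lemma 2.1(c) gives $\Phi_{11}\succeq E/2$. For $\tilde w=0$, it follows that $J\ge|\xi|_X^2-2\|\mathcal U\xi\|^2$. Applying this to the trajectories of $(K_*,L_j)$ gives
$$Z_j\preceq X_{K_*,L_j}\preceq X_*.$$

Thus $Z_j$ converges. Summing (9) gives the stated bound, together with $\mathcal U_j\to0$ and $V_j\to0$. So $X_j$ has the same limit as $Z_j$, and $U_j\to0$. Lemma 3.2 now gives convergence. With (9), it also gives $\operatorname{Tr}(X_*-Z_j)=\mathcal O(\operatorname{Tr}(Z_{j+1}-Z_j))$, which yields the linear rate as before. ∎

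## 8 Concluding Remarks

Sequential policy optimization for LQ games can keep the system stable at every change of policy, using a stepsize chosen from $n$ and $\|R_2\|$ alone. The best such stepsize is asymptotic to $1/(4n^2\|R_2\|)$, and a few follower steps per round can replace the best-response oracle.

Three questions remain open. We have not located the exact threshold between $(2n+1)^{-2}$ and $(2n)^{-2}$. We do not know whether the exponent $5/2$ is needed when the follower takes a single step. Finally, Theorem 5.5 constrains the first step, and hence constant stepsizes, but it does not exclude a universal schedule of growing steps.

## Appendix: One-Step Estimates for Algorithm 3

We take $E=I$ at the unprimed pair throughout. Then $\varepsilon=\|\mathcal U\mathcal C\|_1$, where $\mathcal C$ maps the past of the normalized input $(E^{1/2}\tilde u,n\tilde w)$ to the present state.

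The following observation compares two stabilizing pairs. Suppose that $\|\mathcal U'\xi\|\le a\|\mathcal U\xi\|+b\|\mathcal V\xi\|$ for all $\xi$. Suppose also that the causal transfer function from the primed normalized input to the unprimed one has norm at most $d$. Then
$$\varepsilon'\le\sqrt2\,d\,\bigl(a\varepsilon+b\|\mathcal V\mathcal C\|_1\bigr),\tag{11}$$
and the factor $\sqrt2$ can be dropped if $b=0$. Indeed, the first hypothesis factors $\mathcal U'$ through $\binom{a\mathcal U}{b\mathcal V}$, with a left factor of norm at most $\sqrt2$ (at most $1$ if $b=0$). The second gives $\mathcal C'=\mathcal C\mathcal T$ with $\|\mathcal T\|\le d$.

**Proof of Lemma 7.1.** Lemma 2.1(c) gives $\|[N_1,N_2/n]\|_\infty\le1/(100n)$. Therefore
$$\|\Phi_{11}-I\|_\infty\le\frac1{50n},\qquad\|[N_1,N_2]\|_\infty\le\frac1{100}.$$
Put $\tau=\binom qI^*\Psi\binom qI$ and $p=\Phi_{11}q+\Phi_{12}$. By (7), $0\preceq\tau\preceq I$. The Cauchy–Schwarz inequality for $\Psi\succeq0$ gives $\|p\|_\infty\le\|\Phi_{11}\|_\infty^{1/2}\le1.01$.

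Consider
$$e=q+F+M_1^*=p-(\Phi_{11}-I)q-N_2.$$
Its strictly causal part is $q$, so Lemma 2.1 gives $\|q\|_\infty\le2n\|e\|_\infty$. Hence $\|e\|_\infty\le1.02+0.04\|e\|_\infty$, and so $\|e\|_\infty\le2$. Applying Lemma 2.1 to $e$ and $e^*$, we obtain
$$\|F\|\le2,\qquad h(q),\,h(M_1)\le2n,\qquad\|q\|_\infty,\,\|M_1\|_\infty\le4n.$$
The bound on $\Phi_{12}$ now follows from (4).

Next,
$$\Phi_{22}-q^*q=\tau-I-q^*p-p^*q+q^*(\Phi_{11}-I)q.$$
The right side has norm at most $1+8.08n+0.32n\le10n$. Thus $\|\Phi_{22}\|_\infty\le26n^2$. By Lemma 2.1(a) and (b),
$$h(M_2)=h(\Phi_{22})\le\|q\|_\infty h(q)+10n^2\le18n^2.$$

It remains to prove (6). Since $X\succeq0$, we have $X-XB_1E^{-1}B_1^\top X\succeq0$, and so $O\preceq R_2\preceq I/2$. On harmonic triples, (2) gives
$$c+|\tilde w|^2-2\operatorname{Re}\tilde w^*Vx\ge|\tilde u+F\tilde w|^2+\tfrac12|\tilde w|^2-\tfrac1{50}\bigl(|\tilde u|^2+|\tilde w|^2\bigr).$$
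This is nonnegative because $|\tilde u|^2+|\tilde w|^2\le2|\tilde u+F\tilde w|^2+9|\tilde w|^2$. ∎

**Proof of Lemma 7.2.** Lemmas 7.1 and 4.2 show that $L'$ is $I$-certified. We have $\|\alpha M_2\|_\infty\le36\theta\le1/2$, so $(K,L')\in\mathcal S$ by the small gain theorem. Put
$$T=(I-\alpha M_2)^{-1},\qquad\Pi=\alpha TM_1.$$
These functions are causal, with $\|T\|_\infty\le2$, $\|T^{-1}\|_\infty\le3/2$ and $\|\Pi\|_\infty\le8\alpha n$.

Along a trajectory from $\xi$, we have $\tilde w=\tilde w'+\alpha Vx$ and $Vx=M_1\tilde u+M_2\tilde w+\mathcal V\xi$. Therefore
$$\tilde w=T\tilde w'+\Pi\tilde u+\alpha T\mathcal V\xi.\tag{12}$$

First take $\tilde u=0$ and $\tilde w'=0$, so that $Vx=T\mathcal V\xi$. Summing (2), and using $D\preceq I$ and $\alpha\le1$, gives
$$|\xi|_{X'}^2-|\xi|_X^2\ge\alpha\|T\mathcal V\xi\|^2\ge\tfrac49\alpha\|\mathcal V\xi\|^2.$$
In particular, $E'\succeq I$.

Now take $\tilde w'=0$ and substitute (12) into (10). Compare the terms bilinear in $(\tilde u,\xi)$ with those of (10) at the new pair. This gives
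$$E'^{1/2}\mathcal U'\xi=\mathcal U\xi+P_+\bigl[\Pi^*+\alpha(\Phi_{12}+\Pi^*\Phi_{22})T\bigr]\mathcal V\xi.$$
The bracket has norm at most $(22+416\theta)\alpha n\le30\alpha n$. This proves the second estimate.

By (12) with $\xi=0$, we may take $d=2+8\theta$ in (11), and then $\sqrt2\,d\le3$. Also $\|\mathcal V\mathcal C\|_1\le h(M_1)+h(M_2)/n\le20n$. Hence $\varepsilon'\le3(\varepsilon+600\theta)$. ∎

**Proof of Lemma 7.3.** We have $\|[N_1,N_2/n]\|_\infty\le2\varepsilon\le1/5$, so $(K',L)\in\mathcal S$ by the small gain theorem. The causal function $T=(I+N_1)^{-1}$ satisfies
$$\|T\|_\infty\le\tfrac54,\qquad\|T[N_1,N_2/n]\|_\infty\le\tfrac52\varepsilon\le\tfrac14.$$
Along a trajectory from $\xi$,
$$\tilde u=\tilde u'-Ux,\qquad Ux=T(N_1\tilde u'+N_2\tilde w+\mathcal U\xi).\tag{13}$$
For $\tilde w=0$, the right side of (2) is $|\tilde u'|^2-|Ux|^2$. The total cost is therefore
$$J=|\xi|_X^2+\|\tilde u'\|^2-\|TN_1\tilde u'+T\mathcal U\xi\|^2.$$

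Compare this with (10) at the new pair. Setting $\tilde u'=0$ gives the bound on $X'$. Setting $\xi=0$ and taking $\tilde u'$ to be an impulse gives $E'\succeq\frac{15}{16}I$. The bilinear terms give $E'^{1/2}\mathcal U'\xi=-P_+(TN_1)^*T\mathcal U\xi$, so
$$\|\mathcal U'\xi\|\le\sqrt{\tfrac{16}{15}}\cdot\tfrac{25}8\,\varepsilon\|\mathcal U\xi\|\le\tfrac{10}3\varepsilon\|\mathcal U\xi\|\le\tfrac13\|\mathcal U\xi\|.$$
Finally, (13) allows $d=\frac54\sqrt{16/15}\le\frac32$. Applying (11) with $a=\frac{10}3\varepsilon$ and $b=0$ gives $\varepsilon'\le5\varepsilon^2$. ∎

## References

[BB08] T. Başar and P. Bernhard. *$H_\infty$-Optimal Control and Related Minimax Design Problems: A Dynamic Game Approach*. Springer, 2008.

[BD87] S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters*, 9:1–6, 1987.

[BMFM19] J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi. LQR through the lens of first order methods: Discrete-time case. arXiv:1907.08921.

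[BRM19] J. Bu, L. J. Ratliff, and M. Mesbahi. Global convergence of policy gradient for sequential zero-sum linear quadratic dynamic games. arXiv:1911.04672.

[Enn84] D. F. Enns. Model reduction with balanced realizations: An error bound and a frequency weighted generalization. *IEEE Conference on Decision and Control*, 1984.

[FGKM18] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

[Glo84] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *International Journal of Control*, 39:1115–1193, 1984.

[Hew71] G. Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Transactions on Automatic Control*, 16:382–384, 1971.

[IOW99] V. Ionescu, C. Oară, and M. Weiss. *Generalized Riccati Theory and Robust Control: A Popov Function Approach*. Wiley, 1999.

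[Lee26] D. Lee. Convergence and divergence of a single-loop policy gradient method for discrete-time $H_\infty$ state-feedback control. arXiv:2612.45609.

[LFAR08] A. Lanzon, Y. Feng, B. D. O. Anderson, and M. Rotkowitz. Computing the positive stabilizing solution to algebraic Riccati equations with an indefinite quadratic term via a recursive method. *IEEE Transactions on Automatic Control*, 53:2280–2291, 2008.

[Mol75] B. P. Molinari. The stabilizing solution of the discrete algebraic Riccati equation. *IEEE Transactions on Automatic Control*, 20:396–399, 1975.

[TGH+26] F. Thömmes, L. Günther, K. Handwerker, B. Varga, and S. Hohmann. On policy gradient dynamics in linear quadratic games. arXiv:2612.18251.

[ZHB20] K. Zhang, B. Hu, and T. Başar. On the stability and convergence of robust adversarial reinforcement learning: A case study on linear quadratic systems. *NeurIPS*, 2020.

[Zho92] K. Zhou. Comparison between $H_2$ and $H_\infty$ controllers. *IEEE Transactions on Automatic Control*, 37, 1992.

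[ZYB19] K. Zhang, Z. Yang, and T. Başar. Policy optimization provably converges to Nash equilibria in zero-sum linear quadratic games. arXiv:1906.00729.
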